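# Approximate Robust Synthesis for Interval Markov Decision Processes with Arbitrarily Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy for an interval Markov decision process (IMDP) is robust for a list of objectives if it meets all of them however the intervals are resolved. Hahn et al. proved that the existence of such a strategy is PSPACE-hard and left the upper bound open. We determine the complexity of the approximate problem up to quasi-polynomial reductions, with the number of objectives part of the input. First, the problem is PSPACE-hard for every fixed additive error below one. This holds already for acyclic models with absorbing targets and arbitrarily narrow intervals, a case that is polynomial for ordinary MDPs. Second, for every fixed error, the problem can be solved in quasi-polynomial space, although runs may last exponentially long. The upper bound covers reachability objectives and normalised expected rewards, either unbounded or with step bounds in unary. It decides existence and does not output a strategy. For acyclic models, and for queries in which every objective is step-bounded, the problem is PSPACE-complete.

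## 1 Introduction

An *interval Markov decision process* (IMDP) [12] specifies a range for each transition probability. An adversary, called *nature*, picks the probabilities anew at every step. Hahn, Hashemi, Hermanns, Lahijanian and Turrini [13] asked when one strategy can guarantee several reachability and reward bounds against every nature. They proved PSPACE-hardness and closed by asking for an upper bound.

Their lower bound is inherited from ordinary MDPs with non-absorbing targets [14], so it does not measure the cost of uncertainty. With reward objectives or absorbing targets, an MDP with any number of objectives is solved by one linear program [9, 11]. It is natural to ask how much of this survives under interval uncertainty if a small error is allowed.

There are two obstacles. Each objective has its own worst nature, so a good strategy must infer from the run which objective is under attack. Its state of knowledge is a distribution over the $n$ objectives, and even a coarse net of these is exponential in $n$. Moreover, the expected length of a run can be exponential in the size of the model. Nature could therefore release information in exponentially many tiny portions, and rounding errors could accumulate over all of them. Direct discretisation gives a game of exponential size and exponential depth.

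We show that the first obstacle is real and that the second can be almost entirely removed. The upper bounds assume normalised rewards and unary step bounds (Assumption 1).

- It is PSPACE-hard to tell whether all objectives can be met with probability $0.99$ or every strategy leaves one of them at $0.01$. This holds for acyclic IMDPs with absorbing targets (Theorem 1).
- For every fixed error, inputs of length $\ell$ can be decided in space $2^{O(\log^5\ell)}$ (Theorem 2). The approximate problem is thus equivalent to the evaluation of quantified Boolean formulas under quasi-polynomial reductions.
- The upper bound rests on a structural result (Theorem 3). Nature loses little if it must keep the strategy's knowledge on a grid. The mesh does not depend on the transition probabilities or on the length of runs, and for fixed error its inverse is quasi-polynomial in the numbers of states and objectives.

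**Related work.** Two lines of work are relevant.

The first concerns several objectives against an adversary. For turn-based stochastic games, Chen et al. [4] give a value iteration on sets and prove the exact problem PSPACE-hard. Brenguier and Forejt [3] prove decidability for two objectives in stopping games. Ashok et al. [1] approximate Pareto sets for any number of reachability objectives, without a convergence rate. The algorithm of [13] optimises weighted sums against a single nature; Remark 1 explains why we cannot use it. For one discounted objective, Suilen and Pérez [15] solve rectangular polytopic robust MDPs in polynomial time.

The second is the theory of games with incomplete information. Belief martingales go back to Aumann and Maschler [2], and their pairing with payoff vectors underlies De Meyer's dual game [8]. Closest to Theorem 3 is the work of Ziliotto [16]. He rounds beliefs randomly to a triangulation, controls the error through the $L^1$-variation of the belief, and bounds that variation in games with one non-absorbing state. Our rounding step follows his idea. Our main step treats arbitrarily many states and objectives. It uses a potential built from a Fenchel gap, in the spirit of Fitzpatrick [10].

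**Structure of the paper.** Section 2 fixes notation. Section 3 states the results and the algorithm, and Section 4 explains why the grid suffices. Section 5 concludes. All proofs are in Appendix A.

## 2 Mathematical Preliminaries

A *belief* is a probability vector in $\mathbb R^n$. We write $w\circ h$ for the componentwise product, $\mathbf 1$ for the all-ones vector and $\mathrm{Ent}$ for entropy with natural logarithms. The expectation of $X$ times the indicator of $F$ is $\mathbb E[X;F]$. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

### 2.1 Interval Markov Decision Processes

**Definition 1 (IMDP).** An IMDP has finitely many states, an initial state $\bar s$, and finitely many actions at each state. A state-action pair $(s,a)$ has a finite set of *edges*. Each edge $e$ has a target state $t(e)$ and a closed interval $I(e)\subseteq(0,1]$. The set $H(s,a)$ of distributions $h$ on these edges with $h(e)\in I(e)$ is required to be nonempty. Interval endpoints are rationals written in binary.

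**Definition 2 (Strategy and nature).** A history is a finite sequence of states, actions and edges. A *strategy* maps each history to a distribution over actions. A *nature* maps each history and action to an element of the corresponding set $H(s,a)$.

A strategy thus observes the run, but not the distributions that nature chose.

## 3 Approximate Robust Strategy Synthesis for IMDPs

### 3.1 Multi-objective Queries

As in [13], a *predicate* bounds, from above or from below, either the probability of reaching a set of states or an expected total reward. It may carry a step bound. A query is a list of $n$ predicates. It is *satisfiable* if some strategy meets every predicate against every nature.

**Definition 3 (Gap problem).** Let $0<\gamma<1$. The $\gamma$-*gap problem* asks to accept satisfiable queries, and to reject queries that stay unsatisfiable when every threshold is relaxed by $\gamma$.

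An additive error needs a scale, which the following assumption provides.

**Assumption 1.** Finite step bounds are written in unary, and thresholds lie in $[-1,1]$. For each reward predicate, the expected sum of absolute rewards within its step bound is at most $1$, from every state and under every strategy and nature.

### 3.2 Complexity

We call an IMDP *acyclic* if its only cycles are self-loops at absorbing states.

**Theorem 1.** Fix rationals $\varepsilon,\delta\in(0,\frac12)$. Consider acyclic IMDPs whose intervals are $[1,1]$, $[\frac12,\frac12]$ or $[\frac12-\delta,\frac12+\delta]$, together with sets $T_1,\dots,T_n$ of absorbing states. It is PSPACE-hard to distinguish the following cases.

1. Some strategy reaches each $T_i$ with probability at least $1-\varepsilon$ against every nature.
2. For every strategy, some nature makes the probability of reaching some $T_i$ at most $\varepsilon$.

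**Theorem 2.** Under Assumption 1, the $\gamma$-gap problem for an input of length $\ell$ with $n\ge2$ predicates can be solved in space
$$\ell^{\,O(\gamma^{-2}\log^4(n/\gamma))}.$$
If the IMDP is acyclic, or all predicates are step-bounded, then space polynomial in $\ell$ and $1/\gamma$ suffices.

**Corollary 1.** Under Assumption 1, and for every fixed $\gamma\in(0,1)$, the gap problem is equivalent to QBF under quasi-polynomial-time reductions. It is PSPACE-complete for acyclic IMDPs and for step-bounded queries.

### 3.3 The Algorithm

We first remove end components and turn all predicates into lower bounds on rewards. An IMDP with reward vectors $r(s,a)\in\mathbb Q^n$ and a terminal state $\bot$ is in *normal form* with parameters $N,T$ if the following hold.

- **(N1)** From every state, under every strategy and nature, $\bot$ is reached in at most $T$ expected steps.
- **(N2)** From every state, under every strategy and nature, $\mathbb E\sum|r_i|\le1$ for each $i$.
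- **(N3)** The other states are partitioned into *layers* with at most $N$ state-action pairs each, and every run changes layer at most $n$ times.

We always take $N\ge n\ge2$. A vector $b$ is *achievable* if some strategy ensures $\mathbb E\sum r_i\ge b_i$ for all $i$ and all natures.

**Proposition 1.** Under Assumption 1, every instance has a normal form whose achievable vectors are the satisfiable threshold vectors, with upper bounds negated. Both $N$ and $\log T$ are polynomial in the input length. Each layer has an $n$-bit name, from which it can be computed in polynomial time. In the acyclic and step-bounded cases, $T$ itself is polynomial.

For a normal form and $w\in\mathbb R^n_{\ge0}$, define
$$V(s,w)=\sup_\sigma\sum_i w_i\,\inf_\pi\mathbb E^{\sigma,\pi}_s\sum r_i .$$
We view the index $i$ as a hidden *type* of nature. A *move* at $(s,a)$ is a tuple $h=(h^1,\dots,h^n)\in H(s,a)^n$, and $h(e)$ denotes the vector $(h^i(e))_i$.

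**Lemma 1.** The function $V(s,\cdot)$ is convex and positively homogeneous, $V(\bot,\cdot)=0$, and
$$V(s,w)=\max_a\Big[w\cdot r(s,a)+\min_h\sum_eV(t(e),w\circ h(e))\Big].\tag{1}$$
If $b$ is achievable, then $V(\bar s,p)\ge p\cdot b$ for all beliefs $p$. Otherwise $V(\bar s,p)\le p\cdot b$ for some belief $p$.

*Remark 1.* In [13], the worst case of a weighted sum is identified with the weighted sum of the worst cases. These differ. Take one action leading to two absorbing targets, both with interval $[0.1,0.9]$. With equal weights, the first quantity is $0.5$ and the second is $0.1$. This is why (1) needs one distribution per type.

**Definition 4 (Grid game).** Let $1/\eta$ be an integer, and let $\mathcal G$ be the set of beliefs in $\eta\mathbb Z^n$. A distribution $\mu$ on pairs $(e,q')$, with $q'\in\mathcal G$, is *feasible* at $(s,a,q)$ if
$$\Big(\sum_{q'}\mu(e,q')\,q'_i\Big)_e\in q_i\,H(s,a)\quad\text{for every }i.$$
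The *grid value* is given by $W(\bot,q)=0$ and
$$W(s,q)=\max_a\big[q\cdot r(s,a)+\overline W(s,a,q)\big],\qquad \overline W(s,a,q)=\min_{\mu\text{ feasible}}\sum_{e,q'}\mu(e,q')W(t(e),q').\tag{2}$$

**Theorem 3.** There is an absolute constant $c_0$ with the following property. Take an IMDP in normal form, let $0<\varepsilon\le\frac14$, and suppose
$$1/\eta\ \ge\ \min\big\{N^{c_0\varepsilon^{-2}\ln^4(n/\varepsilon)},\ 128n^3T/\varepsilon^3\big\}.$$
Then $W\ge V$ on the grid. Moreover, for every state $s$ and belief $p$ there is $q\in\mathcal G$ with
$$\|q-p\|_1\le3\varepsilon\qquad\text{and}\qquad W(s,q)\le V(s,p)+7\varepsilon .$$

The first term of the minimum does not involve $T$, and its exponent is only polylogarithmic in $n$.

The grid has exponentially many points. However, a martingale on it changes value at most $\eta^{-2}$ times in expectation, so it can be explored by a shallow recursion.

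**Algorithm 1** (input: a normal form, thresholds $b$, gap $\gamma$).

1. Put $\varepsilon=\gamma/20$, choose $\eta$ by Theorem 3, and put $R=\lceil1/(\varepsilon\eta^2)\rceil$.
2. Reject if $\mathrm{Val}(\bar s,q,R)<q\cdot b-5\varepsilon$ for some $q\in\mathcal G$. Otherwise accept.

The procedure $\mathrm{Val}(s,q,j)$ returns $0$ if $j=0$ or $s=\bot$. Otherwise it runs value iteration for (2) on the layer of $s$, with $q$ fixed. A successor with $q'\ne q$ is evaluated by $\mathrm{Val}(\cdot,q',j-1)$. A successor with $q'=q$ in another layer is evaluated by $\mathrm{Val}(\cdot,q,j)$.

## 4 Why the Grid Suffices

We compare both $V$ and $W$ with a game in which nature pays for revealing its type. Let $K=16n^2/\varepsilon^2$ and $0<\beta\le1/(32K)$. Put $c=8K\beta$ and $\lambda=\varepsilon/(T\ln N)$. Define
$$\varphi(z)=\begin{cases}z^2&|z|\le\beta\\2\beta|z|-\beta^2&|z|>\beta\end{cases}\qquad\text{and}\qquad D(h\|g)=\sum_eg(e)\,\varphi\Big(\frac{h(e)}{g(e)}-1\Big).$$
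The function $\varphi$ is convex, $D$ is jointly convex, and
$$\min(z^2,\beta|z|)\le\varphi(z)\le\min(z^2,2\beta|z|).$$

For $\kappa\in[0,K]$, the *penalised game* has values $U=U_\kappa$, $Q$ and $P$. They are given by $U(\bot,\cdot)=0$ and
$$\begin{aligned}U(s,w)&=\max_\alpha\Big[\sum_a\alpha(a)\big(w\cdot r(s,a)+Q(s,a,w)\big)+\lambda\|w\|_1\mathrm{Ent}(\alpha)\Big],\\Q(s,a,w)&=\min_{w=w^0+\dots+w^l}\Big[\sum_jP(s,a,w^j)+c\|w-w^0\|_1\Big],\\P(s,a,w)&=\min_{h,\ g\in H(s,a)}\Big[\sum_eU(t(e),w\circ h(e))+\kappa\sum_iw_iD(h^i\|g)\Big].\end{aligned}\tag{3}$$
Here $\alpha$ is a distribution over actions, and the finitely many parts $w^j$ are nonnegative.

We speak of *state*, *split* and *move* nodes. At a split node, nature sends a public signal $j$, and every signal other than $0$ has price $c$. The terms containing $c$ and $\kappa$ are nature's *charges*. The entropy term only serves to make the best response unique.

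**Proposition 2.** Let $\eta\le\beta/n$. For every $s$ and belief $p$ there is $q\in\mathcal G$ with $\|q-p\|_1\le3\varepsilon$ and $W(s,q)\le U_K(s,p)+4\varepsilon$.

**Proposition 3.** There is an absolute constant $c_1$ such that $U_K\le V+3\varepsilon$ on beliefs in each of the following cases:

1. $\beta=\varepsilon/(8KT)$;
2. $\beta=n^{-6}e^{-2L}/(8K)$, where $L=c_1\varepsilon^{-2}\ln N\,\ln^4(n/\varepsilon)$.

The second case is the core of the paper. Along optimal play we follow the belief $p_t$ and the vector $v_t$ of payoffs expected by the types. Optimality forces nature's charges to appear as *negative* covariance between $p_t$ and $v_t$.

On the other hand, at each state-action pair, $v_t$ is almost a subgradient of a convex function at $p_t$. So $(p_t,v_t)$ lies near one of $N$ monotone sets, along which the two coordinates move *together*. A potential function shows that negative covariance produced close to these sets requires variance at every larger scale. Total variance is $O(\ln n)$, and each unit of it can serve only $O(\ln N)$ scales. With enough scales, the charges must be small.

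## 5 Concluding Remarks

With many objectives, interval uncertainty turns a linear program into a problem that is PSPACE-hard even to approximate. Exponentially long runs add at most a quasi-polynomial overhead, for fixed error and under Assumption 1.

We have not proved membership in PSPACE for general cyclic models with unbounded objectives. It would follow from a mesh in Theorem 3 whose inverse is polynomial in $N$ and $n$. Step bounds in binary, and the construction of a witnessing strategy within the same space, are also not covered.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We use the following theorem of [5]. Every language in PSPACE has a polynomial-time verifier for *random debates*. A debate is a bit string $x_1\dots x_m$ of polynomial length, written from left to right. Prescribed positions are filled by a prover who sees the earlier bits, and the others by fair coins. The verifier draws a random string $\rho$ of logarithmic length and reads a constant number $d$ of bits. There are constants $a_1>a_0$ such that some prover is accepted with probability at least $a_1$ on positive inputs, and every prover is accepted with probability at most $a_0$ on negative inputs.

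Since $d$ is constant, we may assume that the positions read are distinct and depend only on $\rho$. A *test* is a pair $(\rho,b)$ with $b\in\{0,1\}^d$, viewed as a bit string. A debate *passes* the test if the bits read on $\rho$ equal $b$ and the verifier accepts them. A uniform test is passed with $2^{-d}$ times the acceptance probability. Put $\zeta=2^{-d}(a_1-a_0)/2$.

*One round.* Fair coins draw a string $z$ of the same length as a test, and the state stores it. Then $x_1,\dots,x_m$ are produced by actions or coins. Only the current pair $(j,x_j)$ is stored.

After each bit comes a *gate*. It consists of an odd number of binary steps with intervals $[\frac12-\delta,\frac12+\delta]$, and their majority decides whether the round halts or continues. With $O(\delta^{-2}\log(m/\zeta))$ steps, nature can push for either result and fail with probability at most $\zeta/m$. The outcome of the round is $(z,j,x_j)$ if it halts at $j$, and $(z,\mathrm{end})$ otherwise.

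Let $i$ be a string of the same length as a test, and write $i\oplus z=(\rho,b)$. We say that $i$ *wins* the round if the verifier accepts $b$ on $\rho$ and the round did not halt at a bit contradicting $(\rho,b)$.

On a positive input, follow the prover and ignore $z$ and the gates. Imagine the debate completed after a halt. It is then independent of $z$, and nature has no influence on it. If it passes $i\oplus z$, then $i$ wins. So every $i$ wins with probability at least $2^{-d}a_1$ against every nature.

On a negative input, fix a strategy. Let $\pi_i$ push for a halt exactly at bits contradicting $i\oplus z$, and let $\pi_*$ always push to continue. Under $\pi_i$, the string $i$ wins only if a gate fails, or if the round reaches its end and the debate passes $i\oplus z$. The latter event has the same probability under $\pi_i$ and $\pi_*$. Against $\pi_*$, the strategy is a randomised prover that does not depend on $i$. Hence a uniform $i$ wins under $\pi_i$ with probability at most $2^{-d}a_0+\zeta$.

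*Amplification.* Play $k$ rounds and store their outcomes in an absorbing state. There is one objective for each tuple $(i_1,\dots,i_k)$. Its target consists of the final states in which $i_l$ wins round $l$ for at least a fraction $2^{-d}a_1-\zeta/2$ of the indices $l$.

On a positive input, each round is won with conditional probability at least $2^{-d}a_1$. On a negative input, draw the tuple uniformly and let nature use $\pi_{i_l}$ in round $l$. Given the earlier rounds and $i_1,\dots,i_{l-1}$, the string $i_l$ is uniform. So the conditional winning probability is at most $2^{-d}a_1-\zeta$.

By Azuma's inequality, a constant $k=O(\zeta^{-2}\log(1/\varepsilon))$ gives the two cases of the theorem. The model and the list of targets have polynomial size. ∎

### A.2 Proofs of Proposition 1 and Lemma 1

*Proposition 1.* Add a step counter that stops just above the largest finite step bound. As in [13], record the set of targets visited so far, pay reward $1$ at the first timely visit to a target, and negate the objectives bounded from above. The recorded set names the layer. If all predicates are step-bounded, go to $\bot$ when the counter stops.

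End components lie within layers, and by Assumption 1 they carry no rewards. Collapse each maximal one to a single state, as in [7]. This state keeps the non-internal actions with all their edges, and gains an action to $\bot$ that stands for staying forever.

The collapse preserves achievability in both directions:

- A quotient strategy can simulate an original strategy privately inside a component, using fixed feasible distributions there. Every quotient nature then corresponds to an original one.
- An original strategy can draw a quotient action and walk to its state using uniformly random internal actions. It arrives almost surely, since all lower bounds are positive. A quotient nature can sample this walk privately after seeing the action, so observing the walk gives nature no advantage.

The same simulation preserves (N2). No end component remains. If $l_{\min}$ is the least lower bound, a layer is therefore left within $N$ steps with probability at least $l_{\min}^N$, and we may take $T=(n+1)Nl_{\min}^{-N}$. In the acyclic and step-bounded cases, all runs have polynomial length. ∎

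*Lemma 1.* Let $X_s$ be the set of vectors achievable from $s$. It is downward closed. It is also convex, because an initial random choice between two strategies can be realised by one strategy. The function $V(s,\cdot)$ is its support function. This gives convexity and homogeneity, and separation gives the last two claims.

After the first action and edge, continuations can be chosen independently. Hence
$$V(s,w)=\max_a\Big[w\cdot r(s,a)+\sup_{x(e)\in X_{t(e)}}\ \min_h\sum_{i,e}w_ih^i(e)x_i(e)\Big].$$
The inner expression is bilinear and the set of moves is compact and convex. The minimax theorem gives (1). ∎

We record two facts that are used throughout.

First, let $\tau(s)\le T$ be the maximal expected time to $\bot$. Then $\sum_eh(e)\tau(t(e))\le\tau(s)-1$ for all $h\in H(s,a)$. So (1), (2) and (3) define monotone contractions for the supremum norm weighted by $1/\tau$. Their solutions are unique, lie above subsolutions, and lie below supersolutions. By Carathéodory's theorem for cones, boundedly many parts suffice in a split. Hence the solution of (3) is homogeneous, continuous in $(w,\kappa)$, and all its minima are attained.

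Second, in all three games the belief is a martingale. The edge distribution is feasible both for each type and on average over the types. By (N2), along any play,
$$\mathbb E\sum_t\sum_ip_{t,i}|r_i|\le1\qquad\text{and}\qquad\mathbb E\sum_t|r_i|\le1\ \text{ for each }i.\tag{4}$$
Thus $W$ and $\overline W$ lie in $[-1,1]$. Nature can avoid all charges by treating the types alike, so $U$, $Q$ and $P$ lie in $[-1,1+\varepsilon]$ on beliefs.

### A.3 Trimming a Move

Take a belief $p$ and a move $h$. Let $m=\sum_ip_ih^i$ be its edge distribution. On edge $e$, the belief changes by $\Delta p(e)=p\circ h(e)/m(e)-p$. Put
$$y_i(e)=p_i\big(h^i(e)-m(e)\big)=m(e)\Delta p_i(e).$$

The matrix $y$ has zero row and column sums, so it is a circulation on the bipartite graph of types and edges. Decompose it into simple cycles $\chi$, with weights $f_\chi>0$, whose signs agree with those of $y$. A cycle has at most $2n$ entries, two at each edge that it visits.

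For a set $F$ of edges, let $y^F$ be the weighted sum of the cycles that visit an edge outside $F$. Then:

- $y^F$ has zero row and column sums;
- $y^F_i(e)$ lies between $0$ and $y_i(e)$, and equals $y_i(e)$ for $e\notin F$;
- its entrywise norm satisfies
$$\|y^F\|_1\le n\,\mathbb E\big[\|\Delta p\|_1;\,e\notin F\big].\tag{5}$$

The *trimmed move* is $\tilde h^i=m+y^F_i/p_i$, with $\tilde h^i=m$ if $p_i=0$. Each $\tilde h^i(e)$ lies between $m(e)$ and $h^i(e)$. Since the constraints are intervals, $\tilde h$ is again a move.

All this also applies to splits. There the nonzero parts play the role of edges, with intervals $[0,1]$.

### A.4 Proof of Proposition 2

*Step 1: charges control the change of belief.* For $\kappa=K$, every split or move satisfies
$$\mathbb E\,\varphi(\|\Delta p\|_1)\le\frac8K\cdot\text{charge}.\tag{6}$$

For a split, let $m_0$ be the probability of signal $0$. Since $\mathbb E\Delta p=0$, we have $\mathbb E\|\Delta p\|_1\le4(1-m_0)$. So the left side is at most $8\beta(1-m_0)=c(1-m_0)/K$.

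For a move, fix an edge and drop it from the notation. Put $\zeta=\sum_ip_i|h^i/g-1|$. Then $m\|\Delta p\|_1\le2g\zeta$. By Jensen's inequality, the edge contributes at least $Kg\varphi(\zeta)$ to the charge.

- If $m\ge g/2$, then $m\varphi(\|\Delta p\|_1)\le\frac g2\varphi(4\zeta)\le8g\varphi(\zeta)$.
- Otherwise $\zeta>\frac12\ge\beta$, and $m\varphi(\|\Delta p\|_1)\le4\beta g\zeta\le4g\varphi(\zeta)$.

Summing over the edges gives (6).

*Step 2: rounding one step.* Suppose $q\in\mathcal G$ and $q\ge(1-\varepsilon)p$. Given a split or move at $p$, let $F=\{e:\|\Delta p(e)\|_1\le\beta\}$ and put
$$\tilde q(e)=q+(1-\varepsilon)y^F(e)/m(e).$$
The coordinates of $\tilde q(e)$ sum to one, and
$$\big(m(e)\tilde q_i(e)\big)_e=\big(q_i-(1-\varepsilon)p_i\big)m+(1-\varepsilon)p_i\tilde h^i\in q_iH .$$
In particular, $\tilde q(e)$ is a belief.

Round $\tilde q(e)$ to a random $q'\in\mathcal G$ with the same mean, moving each coordinate to an adjacent multiple of $\eta$. This is possible because a unit cube cut by an integral coordinate sum has integral vertices. The law of $(e,q')$ is feasible at $q$. The rounding variance of coordinate $i$ is at most $\eta|\tilde q_i(e)-q_i|$. By (5) and $\eta n\le\beta$,
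$$\mathbb E\|q'-q-(1-\varepsilon)\Delta p\|_2^2\le\mathbb E[\|\Delta p\|_1^2;F]+\eta\|y^F\|_1\le\mathbb E\varphi(\|\Delta p\|_1).\tag{7}$$

For a split, we also have $\overline W(s,a,q)\le\mathbb E\,\overline W(s,a,q')$. Indeed, mixing distributions that are feasible at the points $q'$ gives one that is feasible at their mean $q$.

*Step 3: coupling.* Let $p_0=p$, and let $q_0$ be a grid point adjacent to $(1-\varepsilon)p+\varepsilon\mathbf 1/n$. Then $\|q_0-p\|_1\le2\varepsilon+n\eta\le3\varepsilon$.

Choose actions optimally for $W$ at $q_t$. Choose splits and moves optimally for (3) at $p_t$, and update $q_t$ by Step 2. The offset
$$z_t=q_t-(1-\varepsilon)p_t-\varepsilon\mathbf 1/n$$
is a martingale. Stop at $\bot$, or *fail* as soon as $\|z_t\|_2>\varepsilon/n$. Before failure $q_t\ge(1-\varepsilon)p_t$, so Step 2 applies.

The grid value plus the accumulated rewards $q_t\cdot r$ is a submartingale. The penalised value plus the accumulated rewards $p_t\cdot r$ and charges is a supermartingale. Before failure $|q_{t,i}-p_{t,i}|\le\varepsilon p_{t,i}+2\varepsilon/n$. By (4), the two reward sums therefore differ by at most $3\varepsilon$ in expectation.

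Let $J$ be the expected total charge. Optional stopping gives
$$W(s,q_0)-U_K(s,p)\le3\varepsilon+2\Pr(\text{fail})-J .$$
By (6), (7) and Markov's inequality,
$$\Pr(\text{fail})\le(n/\varepsilon)^2\,(n\eta^2+8J/K).$$
The terms in $J$ cancel by the choice of $K$, and $2n^3\eta^2/\varepsilon^2\le\varepsilon$. ∎

### A.5 Optimal Play in the Penalised Game

Fix $\kappa\in(0,K]$ and an optimal choice of nature at every node and belief. The optimal $\alpha$ is unique and has full support. From $(s,p_0)$, these choices define a process on nodes, with beliefs $p_t$.

Write $\mathbb E_t$ for conditional expectation and $\Delta$ for the increment from $t$ to $t+1$. Put $d_t=\sum_ip_{t,i}D(h^i\|g)$ at move nodes and $d_t=0$ elsewhere. Let $C=\mathbb E\sum_td_t$.

**Lemma 2.** There is an adapted process $v_t\in[-3,3]^n$ with the following properties.

(a) The upper right derivative of $\kappa\mapsto U_\kappa(s,p_0)$ is at most $C$, and $\kappa C\le3$.

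(b) For each $i$, both $\mathbb E\sum_t|\mathbb E_t\Delta v_i|$ and $\mathbb E\sum_t(\Delta v_i)^2$ are $O(1)$. Also $\mathbb E\sum_t\sum_ip_{t+1,i}(\Delta v_i)^2=O(1)$.

(c) At a move node $(s,a)$ we have $p_t\cdot v_t=P(s,a,p_t)$. Moreover, $p'\cdot v_t\le P(s,a,p')+c$ for all beliefs $p'$ with support contained in that of $p_t$.

(d) At state and split nodes, $\Delta p\cdot\Delta v\le0$. At a move node, for every set $F$ of edges,
$$\mathbb E_t[\Delta p\cdot\Delta v;F]+\kappa d_t\le2\kappa\beta\|y^F\|_1+\sum_{e\in F}y^F(e)\cdot\Delta v(e).$$

*Proof.* Let $\mathbb E^i$ refer to the process conditioned on type $i$. This type follows $h^i$ and sends signal $j$ with probability $w^j_i/w_i$. Its payoffs are $r_i$, the entropy terms, the prices of its signals, and the terms $\kappa D(h^i\|g)$.

If $p_{t,i}>0$, let $v_{t,i}$ be the expected remaining payoff of type $i$. Otherwise keep the previous value of this coordinate, initially $0$. Then $p_t\cdot v_t$ is the value of the current node, and $v_{t,i}\ge-1$.

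*A first-order bound.* Freeze nature's choices on the tree of histories below a node with belief $p$. Change the weights to $w$, with the same support, and the penalty to $\kappa'$. A strategy $\sigma$ on this tree earns
$$\sum_iw_i\big(a_i(\sigma)+\kappa'b_i(\sigma)\big),$$
where $b_i$ is the expected sum of the divergences of type $i$ and $a_i$ collects its other payoffs. By (N1), these functions are continuous on the compact space of strategies.

The maximum over $\sigma$ bounds the value from above, with equality at $(p,\kappa)$. There the maximiser is unique, since the optimal $\alpha$ is unique and positive at every history. By Danskin's theorem [6], the maximum is differentiable at $(p,\kappa)$, with the gradient given by that maximiser. Hence
$$\mathrm{value}_{\kappa'}(w)\le w\cdot v+(\kappa'-\kappa)C'+o(\|w-p\|_1+|\kappa'-\kappa|),\tag{8}$$
where $C'$ is the expected remaining sum of the $d_t$.

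This proves the derivative bound in (a). The value is at most $1+\varepsilon$ and the expected reward is at least $-1$. So the expected total charge is at most $3$, which completes (a).

*Splits.* Let $v^j$ be the vector after signal $j$. Transfer a little mass of type $i$ between two parts that both contain it. By optimality and (8),
$$v_i=v^j_i+c\,[j\ne0]\qquad\text{whenever }w^j_i>0.$$
So $\Delta v=0$ for $j=0$. For $j\ne0$, the increment $\Delta v$ is $-c$ on the new support and $0$ elsewhere. The probability of that support has risen to one, so $\Delta p\cdot\Delta v\le0$. At state nodes $\Delta p=0$.

Next, transfer a small multiple of $p'$ from part $j$ to a new part. By optimality and (8), $p'\cdot v^j\le P(s,a,p')+c$. This proves (c).

Taking unit vectors for $p'$ gives $v_i\le1+\varepsilon+c$ on the support at move nodes. A split adds at most $c$, and an action at most $1+\varepsilon$. Since $c,\varepsilon\le\frac14$, we get $v_i\le3$ everywhere.

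*Moves.* By (8), the optimal pair $(h,g)$ also minimises the convex function
$$(h',g')\mapsto\sum_ip_i\Big[\sum_eh'^i(e)v_i(e)+\kappa D(h'^i\|g')\Big].$$
Otherwise a short step towards a better point would improve the true objective.

Compare $(h,g)$ with $(\tilde h,m)$, where $\tilde h$ is the move trimmed on $F$. This gives
$$\sum_e\big(y(e)-y^F(e)\big)\cdot v(e)+\kappa d_t\le2\kappa\beta\|y^F\|_1 .$$
The rows of $y-y^F$ sum to zero, so $v(e)$ may be replaced by $\Delta v(e)$. Since $y-y^F$ vanishes outside $F$, this proves (d).

Replacing only $h^i$ by $m$ gives
$$\mathbb E_t\Delta v_i\ge-\kappa D(m\|g)\ge-\kappa d_t .$$

*Variances.* At every node, the negative part of $\mathbb E_t\Delta v_i$ is thus bounded by the current expected absolute reward $|r_i|$, entropy term and charge. These have expected sum $O(1)$. Since $v_i$ is bounded, the positive parts also have expected sum $O(1)$. Summing the identity
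$$\mathbb E_t(\Delta v_i)^2=\mathbb E_t\Delta(v_i^2)-2v_i\,\mathbb E_t\Delta v_i$$
gives the second bound in (b).

Under $\mathbb E^i$, the drift of $v_i$ is minus the current expected payoff of type $i$. Apart from rewards, these payoffs are nonnegative, and $v_{0,i}\le3$. So their absolute values have expected sum $O(1)$. The same identity gives $\mathbb E^i\sum_t(\Delta v_i)^2=O(1)$. By Bayes' rule, the last quantity in (b) equals $\sum_ip_{0,i}\,\mathbb E^i\sum_t(\Delta v_i)^2$. ∎

### A.6 The Potential

Fix positive weights $\omega_i$. For $Z=(p,v)\in\mathbb R^{2n}$, put
$$|Z|^2=\sum_i\big(p_i^2/\omega_i+\omega_iv_i^2\big),\qquad B(Z)=p\cdot v,$$
and let $\langle\cdot,\cdot\rangle$ be the associated inner product. Then
$$|B(Y)|\le\tfrac12|Y|^2\qquad\text{and}\qquad|B(Z+Y)-B(Z)-B(Y)|\le|Z||Y|.$$

Take at most $N$ nonempty compact convex sets $X_j\subseteq\mathbb R^n$. Define the *gap*
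$$G^0_j(p,v)=\max_{v'\in X_j}p\cdot v'-p\cdot v\quad\text{for }v\in X_j,$$
and $G_j^0=+\infty$ otherwise.

**Lemma 3.** Let $\Lambda\ge1$. For every $x>0$ there are scalar functions $\Phi_x,a_x,\theta_x$ and a vector field $\xi_x$ on $\mathbb R^{2n}$ such that, at every point $Z$:

(a) $-16\Lambda x^2\ln(N+1)\le\Phi_x\le0$, $\ |\xi_x|\le4\Lambda x$, and $a_x,\theta_x\in[0,1]$.

(b) $\int_0^\infty\theta_x\,dx/x\le\frac12\ln(N+1)$.

(c) If $G^0_j(Z)\le x^2$ for some $j$, then $a_x+\theta_x\ge\frac13$.

(d) The remainder $\Phi_x(Z+Y)-\Phi_x(Z)-\langle\xi_x,Y\rangle$ is at least $-8\Lambda x|Y|$. For $|Y|\le x$, it is at least
$$-a_xB(Y)-|Y|^2/\Lambda-16\Lambda\theta_x|Y|^2-\Lambda|Y|^4/x^2 .$$

*Proof.* Put $G_j(Z)=\min_Y\big[G^0_j(Z+Y)+\Lambda|Y|^2\big]$. Then $0\le G_j\le G^0_j$, and $\sqrt{G_j}$ is $\sqrt\Lambda$-Lipschitz. Hence
$$|G_j(Z+Y)-G_j(Z)|\le2\sqrt{\Lambda G_j(Z)}\,|Y|+\Lambda|Y|^2.\tag{9}$$

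The function $G_j(Z)+B(Z)+|Z|^2/\Lambda$ is the minimum over $Y$ of
$$(G^0_j+B)(Z+Y)+\big[\Lambda|Y|^2+B(Z)-B(Z+Y)+|Z|^2/\Lambda\big].$$
The first term is convex. The bracket is a quadratic form in $(Z,Y)$, bounded below by $(\Lambda-\frac12)|Y|^2-|Z||Y|+|Z|^2/\Lambda\ge0$, so it is convex too. The minimum is therefore convex in $Z$. Taking a subgradient gives $g_j=g_j(Z)$ with
$$G_j(Z+Y)-G_j(Z)\ge\langle g_j,Y\rangle-B(Y)-|Y|^2/\Lambda.\tag{10}$$
By (9), $|g_j|\le2\sqrt{\Lambda G_j}$.

Let $\rho=16\Lambda x^2$, $\ u_j=\rho/(\rho+G_j)$ and $S=1+\sum_ju_j$. Define
$$\Phi_x=-\rho\ln S,\qquad\xi_x=\sum_j\frac{u_j^2}Sg_j,\qquad a_x=\sum_j\frac{u_j^2}S,\qquad\theta_x=\sum_j\frac{u_j(1-u_j)}S .$$

Part (a) follows from $1\le S\le N+1$ and $u_j|g_j|\le\sqrt{\Lambda\rho}=4\Lambda x$. Part (b) follows from $x\,\partial_x\ln S=2\theta_x$. In (c) some $u_j\ge\frac12$, so $a_x+\theta_x=1-1/S\ge\frac13$.

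Each $\ln u_j$ is $\sqrt{\Lambda/\rho}$-Lipschitz, and hence so is $\ln S$. Thus $\Phi_x$ is $4\Lambda x$-Lipschitz, which gives the first bound in (d).

Now let $|Y|\le x$ and put $\delta_j=(G_j(Z+Y)-G_j(Z))/(\rho+G_j(Z))$. By (9), $|\delta_j|\le\frac14+\frac1{16}$. Using $\ln(1+z)\le z$, we get
$$\Phi_x(Z+Y)-\Phi_x(Z)\ge\rho\sum_j\frac{u_j}S\,\frac{\delta_j}{1+\delta_j}\ge\sum_j\frac{u_j}S\big(\rho\delta_j-2\rho\delta_j^2\big).$$
The term $\rho\delta_j$ is $u_j$ times the left side of (10). By (9),
$$2\rho\delta_j^2\le16\Lambda(1-u_j)|Y|^2+4\Lambda^2|Y|^4/\rho .$$
Substituting these two estimates gives the second bound in (d). ∎

### A.7 Proof of Proposition 3

*Step 1: small penalties.* Let nature make no splits, use a move that is optimal in (1), and take $g=m$. The divergence $\sum_ip_iD(h^i\|m)$ is at most $4\beta$. Since $\varphi(z)\le4((1+z)\ln(1+z)-z)$ for $z\ge-1$, it is also at most four times the expected decrease of $\mathrm{Ent}(p)$.

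So adding either $4\kappa\beta\tau(s)$ or $4\kappa\,\mathrm{Ent}(p)$ to $V(s,p)+\lambda\tau(s)\ln N$ gives a supersolution of (3). Therefore
$$U_\kappa\le V+\varepsilon+4\kappa\min(\beta T,\ln n).\tag{11}$$
This settles the first case.

For the second case, put $x_0=n^{-3}$ and $x_1=x_0e^{-L}$, so that $c=x_1^2$. Fix $\kappa\in(0,K]$ and let $Z_t=(p_t,v_t)$ be the process of Lemma 2. We will show that
$$\kappa C=O\big(\ln n\,\sqrt{\ln N/L}\,\big).\tag{12}$$

*Step 2: epochs and variance.* Divide time into epochs. An epoch that starts at $t_0$ ends with the first step that terminates the run, changes the layer, changes the support of the belief, or makes $\|p_t-p_{t_0}\|_\infty>1/(2n)$. Since $\mathbb E\sum_t\|\Delta p\|_2^2\le1$, there are $O(n^2)$ epochs in expectation.

Within an epoch, use the norm of A.6 with $\omega_i=p_{t_0,i}+1/n$. Then $\|\Delta p\|_1\le\sqrt2\,|\Delta Z|$ and $|\Delta v_i|\le\sqrt n\,|\Delta Z|$. Define the truncated square
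$$\vartheta_t=\min\big(|\Delta Z|^2,\ x_0|\Delta Z|\big).$$
We claim that
$$\mathbb E\sum_t\vartheta_t=O(\ln n).\tag{13}$$

Every step has $|\Delta Z|=O(\sqrt n)$. So the last steps of all epochs contribute $O(n^2x_0\sqrt n)=O(1)$.

At both ends of any other step, $p_i+1/n$ lies in $[\omega_i/2,\,3\omega_i/2]$. The $v$-parts of these steps therefore contribute $O(1)$, by Lemma 2(b). The $p$-part of such a step is at most three times the first-order Taylor remainder of the convex function $\sum_i(p_i+\frac1n)\ln(p_i+\frac1n)$. Since $p_t$ is a martingale, these remainders have expected sum at most the oscillation of that function, which is at most $2\ln n$. This proves (13).

*Step 3: charges as negative covariance.* At a move node, apply Lemma 2(d) with $F=\{e:|\Delta Z(e)|\le x\}$, where $x\in[x_1,x_0]$. By (5) and $2\sqrt2K\beta n\le x_1$,
$$\mathbb E_t\big[-B(\Delta Z);\,|\Delta Z|\le x\big]\ge\kappa d_t-x\,\mathbb E_t\big[|\Delta Z|;\,|\Delta Z|>x\big]-E_{t,x},\tag{14}$$
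where $E_{t,x}=\sum_{e\in F}\sum_i|y^F_i(e)|\,|\Delta v_i(e)|$. We use the same cycle decomposition for all $x$.

Let $M_\chi$ be the smaller of $x_0$ and the largest $|\Delta Z(e)|$ on the cycle $\chi$. For $x<x_0$, an entry $(i,e)$ of $\chi$ contributes to $E_{t,x}$ only when $|\Delta Z(e)|\le x<M_\chi$. Using $\ln z\le2\ln n+z/n^2$, we obtain
$$\int_{x_1}^{x_0}E_{t,x}\frac{dx}x\le\sum_\chi f_\chi\sum_{\substack{(i,e)\in\chi\\0<|\Delta Z(e)|\le x_0}}|\Delta v_i(e)|\Big(2\ln n+\frac{M_\chi}{n^2|\Delta Z(e)|}\Big).$$

The first summand contributes at most $\ln n\cdot\mathbb E_t\vartheta_t$, because $\sum_i|\Delta p_i\Delta v_i|\le\frac12|\Delta Z|^2$. The second contributes at most $2n^{-1/2}\sum_\chi f_\chi M_\chi$. Charging each cycle to its largest edge gives
$$\sum_\chi f_\chi M_\chi\le\tfrac12\,\mathbb E_t\big[\|\Delta p\|_1\min(|\Delta Z|,x_0)\big]\le\mathbb E_t\vartheta_t/\sqrt2 .$$
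Hence
$$\int_{x_1}^{x_0}E_{t,x}\frac{dx}x\le(1+\ln n)\,\mathbb E_t\vartheta_t.\tag{15}$$
At state and split nodes, (14) and (15) hold with $E_{t,x}=0$.

*Step 4: summing the potential.* Within an epoch, take one set for each pair $(s,a)$ of the current layer:
$$X_{s,a}=\{v\in[-3,3]^n:\ p'\cdot v\le P(s,a,p')+c\text{ for all beliefs }p'\text{ on the current support}\}.$$
By Lemma 2(c), at a move node the corresponding gap is at most $c\le x^2$. Apply Lemma 3 with $\Lambda=\sqrt{L/\ln N}$. By its part (c), $a_x\ge\frac13-\theta_x$ whenever $d_t>0$. Its part (d) and (14) then give
$$\begin{aligned}\big(\tfrac13-\theta_x\big)\kappa d_t\le{}&\mathbb E_t\Delta\Phi_x+4\Lambda x\,|\mathbb E_t\Delta Z|+E_{t,x}+9\Lambda x\,\mathbb E_t\big[|\Delta Z|;\,|\Delta Z|>x\big]\\&+\mathbb E_t\Big[\Big(\frac1\Lambda+16\Lambda\theta_x+\frac{\Lambda|\Delta Z|^2}{x^2}\Big)|\Delta Z|^2;\ |\Delta Z|\le x\Big].\end{aligned}$$

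Integrate over $[x_1,x_0]$ against $dx/x$, sum over $t$, and take expectations. The terms are bounded as follows.

- The left side is at least $\frac L3\kappa C-\frac32\ln(N+1)$, by Lemma 3(b) and $\kappa C\le3$.
- The potential telescopes within each epoch. It contributes $O(n^2\Lambda x_0^2\ln N)=O(\Lambda\ln N)$.
- The drift term contributes $O(\Lambda x_0n)=O(\Lambda)$, by Lemma 2(b) and $\mathbb E_t\Delta p=0$.
- The remaining terms at time $t$ integrate to $O(L/\Lambda+\Lambda\ln N)\,\mathbb E_t\vartheta_t$, by (15), Lemma 3(b) and $n\le N$.

With (13), this yields
$$L\kappa C=O\big(\ln n\,(L/\Lambda+\Lambda\ln N)\big),$$
which is (12).

*Step 5: raising the penalty.* Put $\kappa_0=\varepsilon/(4\ln n)$. By (11), $U_{\kappa_0}\le V+2\varepsilon$. The function $\kappa\mapsto U_\kappa(s,p_0)$ is continuous, and Lemma 2(a) and (12) bound its upper right derivative. Hence
$$U_K-U_{\kappa_0}\le O\big(\ln n\sqrt{\ln N/L}\,\big)\,\ln(K/\kappa_0)=O(\varepsilon/\sqrt{c_1}).$$
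This is at most $\varepsilon$ when $c_1$ is large enough. ∎

### A.8 Proofs of Theorem 3, Theorem 2 and Corollary 1

*Theorem 3.* If $\mu$ is feasible at $q$, then $\sum_{q'}\mu(e,q')q'=q\circ h(e)$ for some move $h$. By convexity and homogeneity, $V$ is therefore a subsolution of (2). So $V\le W$ on the grid.

For $c_0$ large enough, the hypothesis gives $\eta\le\beta/n$ for one of the two values of $\beta$ in Proposition 3. Propositions 2 and 3 then give the upper bound. ∎

*Theorem 2.* Pass to the normal form of Proposition 1 and run Algorithm 1.

In the grid game, $q_t$ is a martingale with $\mathbb E\sum_t\|\Delta q\|_2^2\le1$, and every change has norm at least $\eta$. Under any play, $R$ changes therefore occur with probability at most $\varepsilon$. By (4), ending the game at the $R$-th change alters its value by at most $\varepsilon$.

The recursion has depth at most $R+n+2$. Errors in recursive calls propagate with factor at most one. Within a layer, value iteration is a contraction with factor $1-1/T$ in the norm of A.2. Hence $O(T\log(TR/\varepsilon))$ iterations, on numbers of $O(\log(TR/\varepsilon))$ bits, keep the total numerical error below $\varepsilon$. So Val is within $2\varepsilon$ of $W$.

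If $b$ is achievable, Lemma 1 and Theorem 3 give $\mathrm{Val}\ge q\cdot b-2\varepsilon$ for all $q$, and the algorithm accepts. If $b-\gamma\mathbf 1$ is not achievable, some $p$ has $V(\bar s,p)\le p\cdot b-20\varepsilon$. The grid point $q$ of Theorem 3 then has $\mathrm{Val}\le q\cdot b-8\varepsilon$, and the algorithm rejects.

It remains to bound the space. The minimum in (2) is a linear program with exponentially many nonnegative variables and polynomially many other constraints. Its vertices have polynomially many nonzero entries. They can be enumerated in space polynomial in $\ell$ and $\log(1/\eta)$. One recursive call stores such a vertex, an iteration counter and the values of one layer.

The total space is thus polynomial in $\ell$, $1/\gamma$ and $1/\eta$. The two choices of $\eta$ in Theorem 3 give the two stated bounds. ∎

*Corollary 1.* Given $\gamma$, apply Theorem 1 with $2\varepsilon<1-\gamma$ and all thresholds equal to $1-\varepsilon$. The model is acyclic, so polynomial step bounds can be added without effect. This gives hardness in all cases. Theorem 2 gives the upper bounds, since a computation in space $S\ge\ell$ reduces to QBF in time polynomial in $S$. ∎
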